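# Exact Error Tails for the Branching Particle Approximation to a Filtering Micromovement Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xiong and Zeng approximated the filter of a micromovement model of asset price by $n$ branching particles, with mean error of order $n^{-1/2}$. We determine how far this bound can be strengthened under the physical measure. We assume a constant trading intensity, a signal of Black–Scholes type whose initial law has full support, and smooth informative price probabilities that are bounded below and have limits at infinity. The particles start independently and the branching step is polynomially small. The error is measured uniformly on a fixed time interval, in a weak distance that tests the law of the next price.

As $\varepsilon\to0$ and $n\varepsilon^2\to\infty$, the error exceeds $\varepsilon$ with probability $\exp\{-(2+o(1))\Lambda\log\Lambda\}$. Here $\Lambda=\min\{\log(n\varepsilon^2)/\gamma_2,\log(n\varepsilon)/\gamma_\infty\}$, with two variational constants $\gamma_2$ and $\gamma_\infty$. Large deviations therefore have speed $\log n\log\log n$. The rate $n^{-1/2}$ holds in every $L^q$, but its best constant is doubly exponential in $q$. No unbiased rule that branches at regular times into at most $2n$ equally weighted particles improves the exponent for small fixed errors. If the initial law has an exponential moment, a rule with unequal weights attains stretched exponential tails.

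*Mathematics Subject Classification.* Primary: 60G35; Secondary: 60F10, 65C35, 93E11.

Key Words: Particle filters, counting process, large deviations, moderate deviations, lower bounds, ultra-high frequency data.

## 1 Introduction

In the filtering micromovement (FM) model of Zeng [15], the value of an asset is a hidden diffusion. It is observed through noisy, discrete prices at random trading times. Xiong and Zeng [14] approximated its conditional law $\pi_t$ by the weighted empirical measure $\pi^n_t$ of a particle system that uses the minimal variance branching of [4]. Their Theorem 3 states that
$$E^P\sup_{t\le T}d(\pi^n_t,\pi_t)\le Kn^{-1/2}$$
as the branching step tends to zero. The expectation is over the observations as well as the simulation. Large deviations are proposed in their concluding section as a further problem.

For a fixed observation record, the deviations of particle filters are well understood. Del Moral and Guionnet [7] proved large deviation principles at speed $n$. Douc, Guillin and Najim [9] treated moderate deviations, and Del Moral and Rio [8] proved concentration inequalities. Gerber [10] and Del Moral and Gerber [6] have recently obtained high-probability bounds along whole trajectories on noncompact spaces. These results suggest that an error $\varepsilon$ should have probability about $e^{-cn\varepsilon^2}$. However, their constants depend on the record, so they do not determine the tail under $P$. Lower bounds such as [2] concern growing dimension rather than a fixed model.

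In this paper we find the logarithmic asymptotics of the tail under $P$, with the exact constant, for the FM models and the distance specified in Sections 2 and 3. The result covers every $\varepsilon$ with $n^{-1/2}\ll\varepsilon\ll1$. The tail comes from a feature of counting observations: a burst of $\Lambda$ trades within a time of order $1/\Lambda$. The first part of the burst makes some region unlikely, and branching thins out its particles. The second part makes the region likely again before diffusion can refill it. A logarithmic number of trades suffices, and such a burst has probability $\exp\{-(2+o(1))\Lambda\log\Lambda\}$. We prove that no other mechanism is cheaper on this scale.

Several of our tools are classical. The semigroup decomposition of the error is standard [5]. The role of the second moment of a likelihood ratio is familiar from importance sampling [1], and the competition between a variance and one large summand is familiar from [12]. The algorithm of Section 7 is the weighted ensemble method of Huber and Kim [11]. The main new steps are the reduction of an arbitrary record to a single burst (Lemma 3) and the matching lower bound (Lemmas 6–8). No convergence theorem of [14] is used.

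Section 2 gives the model and the two constants. Section 3 describes the particle system and states the theorems. Section 4 studies the sensitivity of the optimal filter. Sections 5 and 6 prove the upper and lower bounds. Section 7 treats unequal weights, and Section 8 concludes.

The letter $K$ denotes a finite constant that may change from line to line. It never depends on $n$, $\varepsilon$ or the observations.

## 2 The Model and Two Constants

### 2.1 The Filtering Micromovement Model

Fix $T>0$ and a number $w\ge2$ of price levels.

**Assumption 1** *The signal solves $dX_t=b(X_t)dt+dB_t$, with $b$ bounded and Lipschitz. The law $\phi$ of $X_0$ has full support.*

This includes the Black–Scholes model, with $X$ the logarithm of the value divided by the volatility. We write $L$ for the generator of $X$.

**Assumption 2** *Trades occur at the times of a Poisson process of constant rate $a>0$, independent of $X$. Given $X$ and these times, the price levels are independent, and a trade at time $t$ has level $k$ with probability $p_k(X_t)$.*

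**Assumption 3** *Each $p_k$ belongs to $C_b^2(\mathbb R)$, is bounded away from zero, and has limits at $\pm\infty$. Not all the $p_k$ are constant.*

Put
$$g_k=\log p_k,\qquad p_*=\min_k\inf p_k,\qquad p^*=\max_k\sup p_k,\qquad \theta=\log(p^*/p_*).$$
The observation $\vec Y$ consists of the times and levels $(t_l,k_l)$, $1\le l\le N$, of the trades in $(0,T]$. Define
$$Q_{s,t}f(x)=E\Big[f(X_t)\prod_{s<t_l\le t}p_{k_l}(X_{t_l})\,\Big|\,X_s=x\Big],$$
where the record is held fixed and the expectation is over the diffusion only. Let
$$Z_t=\langle\phi,Q_{0,t}1\rangle,\qquad \bar Q_{s,t}=(Z_s/Z_t)Q_{s,t}.$$
By Bayes' formula, $\pi_t=\phi\bar Q_{0,t}=\pi_s\bar Q_{s,t}$ and $Z_t=\prod_{t_l\le t}\langle\pi_{t_l-},p_{k_l}\rangle$.

### 2.2 Two Variational Constants

A *pattern* $u$ is a finite list of pairs $(r_l,k_l)$, each consisting of an offset $r_l\ge0$ and a level. Its length is $|u|$. For absolutely continuous paths let $I(\omega)=\frac12\int\dot\omega^2$, and set
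$$A_u(x)=\sup_{\omega(0)=x}\Big\{\sum_l g_{k_l}(\omega(r_l))-I(\omega)\Big\}.$$
Constant paths show that $|u|\log p_*\le A_u\le|u|\log p^*$. Translating paths shows that $A_u$ is $K|u|$-Lipschitz.

Think of $u$ as the trades before a given time, read backwards, and of $v$ as the trades after it. Define
$$D_q(u,v)=\sup(A_u+qA_v)+(q-1)\sup A_u-q\sup(A_u+A_v),\qquad 1\le q<\infty,$$
$$D_\infty(u,v)=\sup A_u+\sup A_v-\sup(A_u+A_v),$$
and
$$\gamma_2=\sup_{|u|+|v|>0}\frac{D_2(u,v)}{|u|+|v|},\qquad \gamma_\infty=\sup_{|u|+|v|>0}\frac{D_\infty(u,v)}{|u|+|v|}.$$
These constants depend only on the $p_k$. Since $A_u$ is bounded, $D_q(u,v)/q\to D_\infty(u,v)$ as $q\to\infty$.

**Proposition 1** *Under Assumption 3 the following hold.*

*(i) $0<\gamma_2\le\gamma_\infty\le\theta/2$.*

*(ii) If two levels satisfy $\sup p_k=\sup p_{k'}=p^*$ and $\min(p_k,p_{k'})\equiv p_*$, then $\gamma_2=\gamma_\infty=\theta/2$.*

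*(iii) Let $w=2$. If $\varphi=2p_1-1$ is odd, concave on $[0,\infty)$, and has $\varphi'>0$, then $\gamma_2<\gamma_\infty=\log(2p^*)$.*

The proof is in Section 4.1. Case (ii) covers the following noise. Add a small bounded perturbation with a smooth density to the value, round to the nearest of $w\ge3$ levels, and with a fixed probability in $(0,1)$ replace the result by a uniformly chosen level.

## 3 The Branching Particle System and Main Results

The system of [14] has $m_t$ particles $X^i_t$ with weights $\lambda^i_t$ summing to one, and $\pi^n_t=\sum_i\lambda^i_t\delta_{X^i_t}$. It evolves as follows.

**Initializing:** Draw $n$ independent points from $\phi$ and give them equal weights.

**Moving:** The particles follow independent copies of the signal.

**Weighting:** At a trade of level $k$, multiply $\lambda^i$ by $p_k(X^i)$ and normalize.

**Branching:** At each positive multiple of $\delta$, replace particle $i$ by $\xi^i$ copies and make all weights equal. The $\xi^i$ are conditionally independent. Each has mean $m\lambda^i$ and takes values in $\{\lfloor m\lambda^i\rfloor,\lfloor m\lambda^i\rfloor+1\}$, where $m$ is the current population.

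Call the intervals between multiples of $\delta$ *windows*. A branching time is *active* if the window it closes contains a trade. Nothing happens at the other branching times. Consequently $1\le m_t\le2^Nn$.

**Assumption 4** *There is $\alpha>0$ such that $\delta=\delta_n\le n^{-\alpha}$.*

We use a distance of the form in [14],
$$d(\mu,\mu')=\sum_{j\ge1}2^{-j}\big(|\langle\mu-\mu',f_j\rangle|\wedge1\big).$$
We require that $f_j\in C_b^2$, that $|f_j|,|f_j'|,|Lf_j|\le1$, and that the list contain a positive multiple of each $p_k$. Thus $d$ controls the error in predicting the next price. Put
$$\mathcal E_n=\sup_{t\le T}d(\pi^n_t,\pi_t),\qquad
\Lambda=\Lambda(n,\varepsilon)=\min\Big\{\frac{\log(n\varepsilon^2)}{\gamma_2},\frac{\log(n\varepsilon)}{\gamma_\infty}\Big\}.$$

**Theorem 1** *Suppose that Assumptions 1–4 hold. Along any sequence of pairs $(n,\varepsilon)$ with $\varepsilon\to0$ and $n\varepsilon^2\to\infty$,*
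$$\log P(\mathcal E_n>\varepsilon)=-(2+o(1))\,\Lambda\log\Lambda .$$
*For the upper bound, the condition $\varepsilon\to0$ can be replaced by $\varepsilon\le1$.*

In particular, for $0<\beta<1/2$,
$$\lim_{n\to\infty}\frac{\log P(\mathcal E_n>n^{-\beta})}{\log n\,\log\log n}=-2\min\Big\{\frac{1-2\beta}{\gamma_2},\frac{1-\beta}{\gamma_\infty}\Big\}.$$
In case (ii) of Proposition 1 the limit is $-4(1-2\beta)/\theta$. In case (iii) it has a corner at $\beta=(\gamma_\infty-\gamma_2)/(2\gamma_\infty-\gamma_2)$.

The next theorem gives the $L^q$ version of [14, Theorem 3], with the growth of its best constant.

**Theorem 2** *Under Assumptions 1–4, the constants*
$$C_q=\sup_n\sqrt n\,(E^P\mathcal E_n^q)^{1/q},\qquad \bar C_q=\limsup_{n\to\infty}\sqrt n\,(E^P\mathcal E_n^q)^{1/q}$$
*are finite for $1\le q<\infty$. As $q\to\infty$,*
$$\log\log C_q\sim\gamma_\infty q/4,\qquad \log\log\bar C_q\sim\gamma_2q/4 .$$

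One might hope for lighter tails from another branching rule. By an *unbiased equal-weight system* we mean the system above with the following freedom:

- The $\xi^i$ are nonnegative integers with any joint law, provided that their conditional means, given $\vec Y$ and the past of the system, are $m\lambda^i$.
- The population stays in $[1,2n]$.
- Branching occurs at the multiples of some $\delta_n\le T/2$, and possibly after each trade as well.

Multinomial, residual, stratified and systematic resampling are examples.

**Theorem 3** *Under Assumptions 1–3, every unbiased equal-weight system satisfies*
$$\lim_{\varepsilon\downarrow0}\liminf_{n\to\infty}\frac{\log P(\mathcal E_n>\varepsilon)}{\log n\,\log\log n}\ge-\frac2{\gamma_\infty}.$$
*For the system of [14] under Assumption 4, equality holds, and it also holds with $\limsup$ in place of $\liminf$.*

Unequal weights remove this obstruction.

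**Theorem 4** *Suppose that Assumptions 1–3 hold and that $\int e^{c|x|}\phi(dx)<\infty$ for some $c>0$. Fix $0\le\beta<1/2$. For large $n$, the filter $\hat\pi^n$ of Section 7 uses at most $n$ particles and satisfies*
$$P\Big(\sup_{t\le T}d(\hat\pi^n_t,\pi_t)>n^{-\beta}\Big)\le\exp\big(-n^{(1-2\beta)/20}/K\big).$$

We end this section with some notation. The symbols $P^Y$, $E^Y$ and $\|\cdot\|_q$, for finite $q$, refer to the conditional law given $\vec Y$. We discard the null event that a trade falls on the time grid. Put
$$\rho_t=\prod_{t_l\le t}\frac{\langle\pi^n_{t_l-},p_{k_l}\rangle}{\langle\pi_{t_l-},p_{k_l}\rangle},\qquad \nu_t=\frac{m_t}{n}\rho_t\,\pi^n_t .$$
In the notation of [14], $\nu_t=V^n_t/\langle V_t,1\rangle$.

At a trade, the $\nu$-mass of particle $i$ is multiplied by $p_{k_l}(X^i)/\langle\pi_{t_l-},p_{k_l}\rangle$. Branching preserves its expected mass, and after branching at time $s$ every particle has mass $\rho_s/n$. Hence, with $\mathcal F_s$ the past of the system,
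$$E^Y[\langle\nu_t,f\rangle\mid\mathcal F_s]=\langle\nu_s,\bar Q_{s,t}f\rangle,\qquad E^Y\nu_t=\pi_t.\tag{1}$$
The logarithm is Lipschitz on $[p_*,1]$, so our choice of $d$ gives
$$|\log\rho_t|\le KN\mathcal E_n\le KN.\tag{2}$$
Both (1) and (2) also hold for every unbiased equal-weight system.

## 4 Sensitivity of the Optimal Filter

By (1), the function $\bar Q_{s,t}1$ measures how much a particle at time $s$ contributes at time $t$. We compute its size and show that only trades close to $s$ matter. In this section, $o(M)$ refers to $M\to\infty$ and is uniform in all data that are not declared fixed.

The first lemma is a uniform form of the Schilder–Varadhan asymptotics.

**Lemma 1** *Fix $C$. Let $F(\omega)=\sum_lF_l(\omega(r_l))$ have at most $M$ terms, where $r_l\in[0,T]$ and each $F_l$ is $C$-Lipschitz with values in $[-C,0]$. Then*
$$\log E_xe^{F(X)}=S_F(x)+o(M),\qquad\text{where } S_F(x)=\sup_{\omega(0)=x}\{F(\omega)-I(\omega)\}.$$

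**Lemma 2** *Fix $1\le q<\infty$. Let $N\le M$, $0\le s\le t\le T$ and $h=\bar Q_{s,t}1$. Let $u$ consist of the pairs $(s-t_l,k_l)$ with $t_l\le s$, and let $v$ consist of the pairs $(t_l-s,k_l)$ with $s<t_l\le t$. Then*
$$\log\langle\pi_s,h^q\rangle=D_q(u,v)+o(M),\qquad \log\|h\|_\infty=D_\infty(u,v)+o(M).$$

**Lemma 3** *Let $|u|+|v|\le M$. Let $J$ be the number of entries of $u$ and $v$ whose offset is at most $\tau_M=(\log M)^2/M$. Then*
$$D_2(u,v)\le\gamma_2J+o(M),\qquad D_\infty(u,v)\le\gamma_\infty J+o(M).$$

### 4.1 Related Proofs for the Optimal Filter

Let $\Pi$ be the projection of $\mathbb R$ onto $[-R,R]$, and let $e_R=\max_k\|g_k-g_k\circ\Pi\|_\infty$. By Assumption 3, $e_R\to0$ as $R\to\infty$. Since $I(\Pi\omega)\le I(\omega)$,
$$A_u(\Pi x)\ge A_u(x)-|u|e_R.\tag{3}$$

**Proof:** (of Lemma 1) We first remove the drift. The Girsanov densities between $X$ and Brownian motion, in either direction, have $L^p$ norm at most $e^{Kp}$. Since $-CM\le F\le0$, Hölder's inequality shows that the two values of $\log Ee^F$ differ by at most $Kp+CM/p$. Taking $p=\sqrt M$, we may assume that $b=0$.

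For the lower bound, let $\omega(0)=x$. The Cameron–Martin formula, symmetry and the small ball estimate give
$$P\big(\|x+B-\omega\|_\infty\le M^{-1/3}\big)\ge e^{-I(\omega)}P\big(\|B\|_\infty\le M^{-1/3}\big)\ge e^{-I(\omega)-KM^{2/3}}.$$
On this event $F(x+B)\ge F(\omega)-CM^{2/3}$, which proves the lower bound.

For the upper bound let $m=\lceil M^{2/3}\rceil$. Cut $[0,T]$ at the multiples of $T/m$ and at every $\lceil M/m\rceil$-th of the ordered $r_l$. This gives at most $2m$ intervals. Each has length at most $T/m$ and has at most $M/m$ of the $r_l$ in its interior.

Let $\bar B$ be the polygonal interpolation of $B$ at these cuts, and let $\beta_j$ be the maximum of $|B-\bar B|$ on the $j$th interval. The $\beta_j$ are independent of each other and of $\bar B$, and
$$F(x+B)\le F(x+\bar B)+\frac{CM}{m}\sum_j\beta_j.$$
Since $Mm^{-3/2}\le1$, Brownian scaling gives $Ee^{CM\beta_j/m}\le K$. Also
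$$F(x+\bar B)\le\min\{0,S_F(x)+I(\bar B)\}\le(1-M^{-1})\big(S_F(x)+I(\bar B)\big).$$
The variable $2I(\bar B)$ is chi-square with at most $2m$ degrees of freedom, so $Ee^{(1-1/M)I(\bar B)}\le M^m$. As $S_F\ge-CM$, we obtain
$$\log Ee^{F(x+B)}\le S_F(x)+C+m\log M+Km=S_F(x)+o(M).\qquad■$$

**Proof:** (of Lemma 2) Lemma 1 gives
$$\log Q_{s,t}1=A_v+o(M).\tag{4}$$
Fix $p\ge0$ and let
$$F(\omega)=\sum_{t_l\le s}g_{k_l}(\omega(t_l))+pA_v(\omega(s)).$$
Lemma 1 applies to $F$ if we write its last term as a sum of $|v|$ equal terms.

The function $S_F$ is $KM$-Lipschitz. Projecting paths and using (3) gives $S_F(\Pi x)\ge S_F(x)-KMe_R$. By full support, the $\phi$-masses of intervals of radius $1/R$ centered in $[-R,R]$ have a positive lower bound. Letting first $M$ and then $R$ tend to infinity, we find
$$\log\langle\phi,e^{S_F}\rangle=\sup S_F+o(M).$$
Reversing time on $[0,s]$ shows that $\sup S_F=\sup(A_u+pA_v)$. Therefore
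$$\log\big\langle\phi,Q_{0,s}[(Q_{s,t}1)^p]\big\rangle=\sup(A_u+pA_v)+o(M).$$
The cases $p=0$ and $p=1$ give $\log Z_s$ and $\log Z_t$. Since $h=(Z_s/Z_t)Q_{s,t}1$, the case $p=q$ and (4) now give the two claims. ■

**Proof:** (of Lemma 3) Divide $(0,\tau_M]$ into $\lfloor\log M\rfloor$ equal intervals. One of them, say $(r,r']$, contains at most $M/\lfloor\log M\rfloor$ offsets of $u$. Its length is at least $(\log M)/M$.

Let $u'$ consist of the entries of $u$ with offset at most $r$. Let $u''$ consist of those with offset greater than $r'$, shifted back by $r'$, and put $c_u=\sup A_{u''}$. Since $g_k\le0$,
$$A_u(x)\le A_{u'}(x)+c_u .$$
Conversely, take a nearly optimal path for $A_{u'}(x)$ and one for $c_u$. Project both onto $[-R,R]$ and join them linearly over $[r,r']$. This gives
$$A_u(\Pi x)\ge A_{u'}(x)+c_u-Me_R-(K+2R^2)\frac{M}{\log M}.$$
Construct $v'$ and $c_v$ in the same way. Letting first $M$ and then $R$ tend to infinity, we obtain, for $i,j\in\{0,1,2\}$,
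$$\sup(iA_u+jA_v)=\sup(iA_{u'}+jA_{v'})+ic_u+jc_v+o(M).$$
The constants $c_u$ and $c_v$ cancel in $D_2$ and $D_\infty$. Hence $D_q(u,v)=D_q(u',v')+o(M)$ for $q=2,\infty$. Finally, $|u'|+|v'|\le J$. ■

**Proof:** (of Proposition 1) (i) The inequality $\sup(A_u+2A_v)\le\sup(A_u+A_v)+\sup A_v$ gives $D_2\le D_\infty$. Also, $D_\infty$ is at most the oscillation of either $A_u$ or $A_v$. Thus
$$D_2\le D_\infty\le\theta\min(|u|,|v|).\tag{5}$$

For positivity, identify patterns having zero offsets with vectors of counts, and put $\Psi(u)=\sup\sum_ku_kg_k$. The second differences of the convex sequence $j\mapsto\Psi(u+jv)$ are $D_2(u+jv,v)$. If $\gamma_2\le0$, they all vanish. The sequence is then affine, and its slope is $\Psi(v)$ because the $g_k$ are bounded. So $\Psi$ is additive, and $\sup\sum_kg_k=\sum_k\sup g_k$. All the $p_k$ therefore approach their suprema along a single sequence of points. This gives $\sum_k\sup p_k=1$, which forces every $p_k$ to be constant, a contradiction.

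(ii) Take $u=\{(0,k)\}$ and $v=\{(0,k')\}$. Then $D_2(u,v)=\theta$, and (i) finishes the proof.

(iii) Adding constants to the $g_k$ does not change $D_2$ or $D_\infty$. We may therefore use $g_1=\log(1+\varphi)$ and $g_2=\log(1-\varphi)$. Put
$$z^*=\sup\varphi,\qquad \Gamma=\log(1+z^*)=\log(2p^*),\qquad S=\sup(A_u+A_v).$$
The zero path gives $S\ge0$, so $D_\infty\le\Gamma(|u|+|v|)$. Equality holds for $u=\{(0,1)\}$ and $v=\{(0,2)\}$. Hence $\gamma_\infty=\Gamma$.

The map $\psi=\varphi^{-1}(\varphi/2)$ satisfies $|\psi(x)|\le|x|$, and so $0<\psi'\le1/2$. Take paths $\omega$ for $u$ and $\omega'$ for $v$ with a common starting point. Write the terms collected along them as $\log(1+z_l)$. Using $\psi\circ\omega$ and $\psi\circ\omega'$ as competitors,
$$2S\ge\sum_{l\in u,v}2\log(1+z_l/2)-\tfrac12\big(I(\omega)+I(\omega')\big).$$
Since $1+z\le(1+z/2)^2$, it follows that
$$\sup(A_u+2A_v)\le2S+\Gamma'|v|,\qquad \Gamma'=2\log\frac{1+z^*}{1+z^*/2}<\Gamma.$$
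Thus $D_2\le\Gamma|u|+\Gamma'|v|$. Together with (5), this gives
$$\gamma_2\le\max_{0\le x\le1}\min\{\Gamma(1-x)+\Gamma'x,\ \theta x\}<\Gamma.\qquad■$$

## 5 The Upper Bound

We bound the conditional error in terms of
$$H=\sup_{s\le t\le T}\|\bar Q_{s,t}1\|_\infty,\qquad \chi^2=\sup_{s\le t\le T}\langle\pi_s,(\bar Q_{s,t}1)^2\rangle,\qquad \kappa=p_*^{-N_\delta},$$
where $N_\delta$ is the largest number of trades in one window. All three quantities are at least one. It is essential that the remaining factor in the error bound is polynomial in $N$.

**Lemma 4** *For $0<\varepsilon\le1$,*
$$P^Y\Big(\sup_{t\le T}|m_t-n|>\varepsilon n\Big)\le2Ne^{-n\varepsilon^2/N^2},$$
*where the right side is read as zero if $N=0$.*

**Lemma 5** *There is $K$, independent of $q$, such that the following holds with $\Delta=K\kappa(N+1)^4(\chi/\sqrt n+H/n)$. For $q\ge2$ and $0<\varepsilon\le1$,*
$$P^Y(\mathcal E_n>\varepsilon)\le(N+1)(q\Delta/\varepsilon)^q+2Ne^{-n/(4N^2)}.$$

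### 5.1 Related Proofs for the Upper Bound

**Proof:** (of Lemma 4) There are at most $N$ active times. On the event in question, one of them changes a population of size at most $2n$ by more than $\varepsilon n/N$. This change is a sum of conditionally independent centered variables, each with range at most one. Apply Hoeffding's inequality and a union bound. ■

**Proof:** (of Lemma 5) *Step 1: one stage.* Fix $t$, and let $\Omega_t$ be the event that $\rho_s\le4$ at all branching times $s\le t$.

List $\nu_0$, then $\nu_{s-}$ and $\nu_s$ for each active $s\le t$, and finally $\nu_t$. Call these measures $\mu_0,\dots,\mu_r$, and call their times $s_0\le\dots\le s_r=t$. Here $r\le2N+1$. Put $\mu_{-1}=\phi$ and $s_{-1}=0$, and abbreviate $\bar Q_{s_i,s_j}$ to $\bar Q_{ij}$. *Stage $j$* is the passage from $\mu_{j-1}$ to $\mu_j$.

For bounded $f$, the difference $\langle\mu_j,f\rangle-\langle\mu_{j-1},\bar Q_{j-1,j}f\rangle$ is conditionally a sum of independent centered terms, one for each particle. Suppose that $\rho\le4$ at all branchings up to and including stage $j$. This condition is known before stage $j$, and it holds on $\Omega_t$. Every particle of $\mu_j$ then has mass at most $c_*=4\kappa/n$. The centered terms are bounded by $2c_*\|f\|_\infty$, and their total variance is at most $c_*\langle\mu_{j-1},\bar Q_{j-1,j}(f^2)\rangle$. At a branching stage we use $\operatorname{Var}\xi^i\le E\xi^i$ for this.

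Let $z\ge1$ and $\sigma=\sqrt{2zc_*}$. By Bernstein's inequality,
$$\big|\langle\mu_j,f\rangle-\langle\mu_{j-1},\bar Q_{j-1,j}f\rangle\big|\le\sigma\langle\mu_{j-1},\bar Q_{j-1,j}(f^2)\rangle^{1/2}+\sigma^2\|f\|_\infty\tag{6}$$
on $\Omega_t$, outside an event of probability at most $2e^{-z}$.

*Step 2: a fixed time.* Let $h_j=\bar Q_{jr}1$. For $i\le j$ we have
$$0\le\bar Q_{ij}(h_j^2)\le Hh_i\le H^2.$$
Fix $j$ and put $v_i=\langle\mu_i,\bar Q_{ij}(h_j^2)\rangle$, so that $v_{-1}\le\chi^2$. Apply (6) to $\bar Q_{ij}(h_j^2)$ at each stage $0\le i<j$. We get
$$v_i\le v_{i-1}+\sigma H\sqrt{v_{i-1}}+\sigma^2H^2\le(\sqrt{v_{i-1}}+\sigma H)^2,$$
and hence $\sqrt{v_{j-1}}\le\chi+j\sigma H$.

Now let $|f|\le1$. Apply (6) at stage $j$ to $\bar Q_{jr}f$, which is dominated by $h_j$, and sum over $j$. On $\Omega_t$, outside an event of probability at most $2(r+1)^2e^{-z}$,
$$|\langle\nu_t-\pi_t,f\rangle|\le(r+1)\sigma\chi+(r+1)^2\sigma^2H.$$
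Integrating this tail bound gives
$$\|\langle\nu_t-\pi_t,f\rangle1_{\Omega_t}\|_q\le Kq\kappa(N+1)^3\Big(\frac\chi{\sqrt n}+\frac Hn\Big).\tag{7}$$
The same bound holds for $\pi^n_t$, because
$$|\langle\pi^n_t-\pi_t,f\rangle|\le|\langle\nu_t-\pi_t,f\rangle|+|\langle\nu_t,1\rangle-1|.\tag{8}$$

*Step 3: all times.* The trades and active times cut $[0,T]$ into at most $2N+1$ intervals. On the interval starting at $s$, Itô's formula gives, for each test function $f$ of the distance $d$,
$$\langle\pi^n_t-\pi_t,f\rangle=\langle\pi^n_s-\pi_s,f\rangle+\int_s^t\langle\pi^n_{t'}-\pi_{t'},Lf\rangle dt'+\sum_i\lambda^i_s\int_s^tf'(X^i)dB^i.\tag{9}$$
If $m_s\ge n/2$, the martingale has quadratic variation at most $T\max_i\lambda^i_s\le2T\kappa/n$. Its supremum then has conditional $L^q$ norm at most $K\sqrt{q\kappa/n}$.

Let $\mathcal G=\Omega_T\cap\{\inf_{t\le T}m_t\ge n/2\}$. By (7)–(9) and Minkowski's inequality, $\|\mathcal E_n1_{\mathcal G}\|_q\le q\Delta$.

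It remains to bound $P^Y(\mathcal G^c)$. Suppose that $\inf_tm_t\ge n/2$ but $\Omega_T$ fails. Let $s$ be the first branching time with $\rho_s>4$, and let $t_l$ be the last trade before it. This trade lies in the window closed by $s$. So $\Omega_{t_l}$ holds and $\langle\nu_{t_l},1\rangle>2$. By (7), this happens for some $l$ with probability at most $N(q\Delta)^q$. Lemma 4 and Markov's inequality finish the proof. ■

**Proof:** (of the upper bound in Theorem 1) The hypotheses give $\Lambda\to\infty$ and $\log n\ge\gamma_2\Lambda$. Fix $0<\eta<1$ and put $M=3\Lambda$. Let $\mathcal A$ be the event that

- $N\le M$;
- $N_\delta\le\sqrt\Lambda$;
- every closed interval of length $2\tau_M$ contains at most $(1-\eta)\Lambda$ trades.

A Poisson variable of mean $\mu$ exceeds $x>0$ with probability at most $(e\mu/x)^x$. So the first condition fails with probability at most $e^{-(3+o(1))\Lambda\log\Lambda}$. By Assumption 4, the second fails with probability at most
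$$(T/\delta+1)(ea\delta)^{\sqrt\Lambda}\le e^{-\Lambda^{3/2}/K}.$$
For the third, choose at most $K/\tau_M$ intervals of length $4\tau_M$ such that every subinterval of $[0,T]$ of length $2\tau_M$ lies in one of them. Since $\tau_M/\Lambda=\Lambda^{-2+o(1)}$, we conclude that
$$P(\mathcal A^c)\le\exp\{-(2-2\eta+o(1))\Lambda\log\Lambda\}.$$

On $\mathcal A$, Lemmas 2 and 3 give
$$\log\chi^2\le\log(n\varepsilon^2)-\eta\gamma_2\Lambda+o(\Lambda),\qquad \log H\le\log(n\varepsilon)-\eta\gamma_\infty\Lambda+o(\Lambda).$$
Also $\kappa(N+1)^4=e^{o(\Lambda)}$, so $\Delta/\varepsilon\le e^{-\eta\gamma_2\Lambda/2+o(\Lambda)}$. Lemma 5 with $q=\Lambda$ now gives $P^Y(\mathcal E_n>\varepsilon)\le e^{-\eta\Lambda^2/K}$ on $\mathcal A$, for large $\Lambda$. This is negligible compared with the bound on $P(\mathcal A^c)$. Let $\eta\downarrow0$. ■

## 6 The Lower Bound

We place a nearly optimal burst around a branching time and show that it makes the estimated likelihood fluctuate. By (2), such a fluctuation requires an error in the normalized filter, unless the population size itself deviates.

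Throughout this section $\varepsilon\to0$, $n\varepsilon^2\to\infty$ and $\delta\le T/2$. Choose a multiple $s$ of $\delta$ in $[T/4,T/2]$. For $q\ge2$, put
$$h=\bar Q_{s,T}1,\qquad W=\langle\nu_T,1\rangle=\frac{m_T}n\rho_T,$$
$$\Xi_q=n^{1/q-1}\langle\pi_s,h^q\rangle^{1/q},\qquad U=\Big(\sum_i\Big[\frac{\rho_s}{n}h(X^i_s)\Big]^q\Big)^{1/q}.$$
Constants may now depend on $q$.

**Lemma 6** *Fix $0<\eta<1/3$. There are constants $q_0\ge2$ and $c>0$, and events $\mathcal C$ determined by $\vec Y$, such that*
$$\log P(\mathcal C)\ge-(2+6\eta+o(1))\Lambda\log\Lambda.$$
*On $\mathcal C$, for large $\Lambda$ and for some $q\in\{2,q_0\}$,*
$$N\le3\Lambda\qquad\text{and}\qquad\Xi_q\ge\varepsilon e^{c\Lambda}.\tag{10}$$

**Lemma 7** *Every unbiased equal-weight system satisfies $\|U\|_q\le\|W\|_q$. The system of [14] satisfies*
$$\|U\|_q\le n^{-1/2}+K\sqrt{N+1}\,\|W-1\|_q,\qquad \|W-1\|_{2q}\le Ke^{KN}n^{-1/2}.\tag{11}$$

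**Lemma 8** *Fix $q\ge2$ and $c>0$. There is $K_1$ such that, far enough along the sequence, (10) implies*
$$P^Y(\mathcal E_n>\varepsilon)\ge e^{-K_1\Lambda}$$
*for the system of [14]. If $\log(1/\varepsilon)=o(\log n)$, the same holds for every unbiased equal-weight system.*

### 6.1 Related Proofs for the Lower Bound

**Proof:** (of Lemma 6) Let $p\in\{2,\infty\}$ be the index of a term attaining the minimum in $\Lambda$. For each of the two values of $p$, fix patterns $u,v$ with
$$J=|u|+|v|>0,\qquad D_p(u,v)\ge(1-\eta)\gamma_pJ.$$
Put $M=\lceil(1+3\eta)\Lambda/J\rceil$. Then $MD_p(u,v)\ge(1+\eta)\gamma_p\Lambda$.

Number the entries $(r_l,k_l)$ of $u$ and $v$ by $l=1,\dots,J$, and let
$$I_l=\frac{r_l}M+\frac{(l-1,\,l)}{M\log M}.$$
Assign the time interval $s-I_l$ to an entry of $u$, and $s+I_l$ to an entry of $v$. For large $M$ these intervals are disjoint and lie in $(0,T)$.

Let $\mathcal C$ be the event that the $l$th interval contains exactly $M$ trades, all of level $k_l$, for every $l$, and that there are no other trades. Then $N=JM\le3\Lambda$ on $\mathcal C$, and
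$$P(\mathcal C)\ge e^{-aT}\Big[\frac1{M!}\Big(\frac{ap_*}{M\log M}\Big)^M\Big]^J=e^{-(2+o(1))JM\log M}.$$

Repeating every entry of $u$ exactly $M$ times and dividing the offsets by $M$ replaces $A_u$ by $MA_u$, by a change of time. The actual offsets on $\mathcal C$ differ from these by at most $J/(M\log M)$. Only paths with $I(\omega)\le KM$ can improve on a constant path, and
$$|\omega(r)-\omega(r')|\le\sqrt{2I(\omega)|r-r'|}.$$
Each term therefore changes by $O((\log M)^{-1/2})$. The actual patterns before and after $s$ thus have functions $MA_u+o(M)$ and $MA_v+o(M)$. By Lemma 2, for fixed $q$ and uniformly on $\mathcal C$,
$$\log\langle\pi_s,h^q\rangle=MD_q(u,v)+o(\Lambda).$$

If $p=2$, this gives
$$(\Xi_2/\varepsilon)^2=\frac{\langle\pi_s,h^2\rangle}{n\varepsilon^2}\ge e^{\eta\gamma_2\Lambda+o(\Lambda)}.$$
If $p=\infty$, use $D_q/q\to D_\infty$ to choose $q_0$ so large that $MD_{q_0}(u,v)/q_0\ge(1+\eta/2)\gamma_\infty\Lambda$. Then
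$$\Xi_{q_0}/\varepsilon\ge\frac{\langle\pi_s,h^{q_0}\rangle^{1/q_0}}{n\varepsilon}\ge e^{\eta\gamma_\infty\Lambda/2+o(\Lambda)}.\qquad■$$

**Proof:** (of Lemma 7) By positivity and (1), $U\le\langle\nu_s,h\rangle=E^Y[W\mid\mathcal F_s]$. This proves the first claim.

For (11), use the stages from the proof of Lemma 5 with $t=T$, counting $s$ as active. There are at most $2N+4$ stages. Let $y_j$ be the vector of the contributions of the individual particles to $\langle\mu_j,h_j\rangle$, and let $y_{-1}=(1/n,\dots,1/n)\in\mathbb R^n$. Let $\zeta^i_j$ be the total contribution of the successors of particle $i$ after stage $j$, minus $y^i_{j-1}$.

Splitting a nonnegative entry into nonnegative parts cannot increase the Euclidean norm. Hence
$$|y_j|\le|y_{j-1}+\zeta_j|\le|y_{j-1}|+|\zeta_j|.$$
The variable $U$ is the $\ell^q$ norm of one of the $y_j$, and $q\ge2$. Therefore
$$U\le n^{-1/2}+\sqrt{2N+4}\,\Big(\sum_{j,i}(\zeta^i_j)^2\Big)^{1/2}.$$

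Pad each $\zeta_j$ with zeros to length $2^Nn$. By conditional independence, the $\zeta^i_j$ in the lexicographic order of $(j,i)$ are martingale differences with sum $W-1$. Burkholder's inequality [3] states that, for $1<p<\infty$, the $L^p$ norms of such a sum and of its square function are comparable, with constants depending only on $p$. This gives the first bound in (11).

Every particle mass is at most $p_*^{-2N}/n$, and $h_j\le p_*^{-N}$. So $|\zeta^i_j|\le Ke^{KN}/n$, and the square function is at most $Ke^{KN}n^{-1/2}$. This gives the second bound. ■

**Proof:** (of Lemma 8) Suppose that (10) holds and that $P^Y(\mathcal E_n>\varepsilon)<e^{-K_1\Lambda}$, where $K_1$ is a large constant. We have
$$E^YU^q=E^Y\big[(\rho_s/n)^{q-1}\langle\nu_s,h^q\rangle\big].$$
The variable $\langle\nu_s,h^q\rangle$ is at most $Ke^{KN}$, and its mean is $\langle\pi_s,h^q\rangle\ge1$. For large $K_1$, at least half of this mean comes from the event $\{\mathcal E_n\le\varepsilon\}$. On that event (2) gives $|\log\rho_t|\le KN\varepsilon=o(\Lambda)$ for all $t$. Hence
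$$\|U\|_q\ge e^{-o(\Lambda)}\Xi_q\ge\varepsilon e^{c\Lambda-o(\Lambda)}.\tag{12}$$

Consider first an unbiased equal-weight system. Then $W\le2e^{KN\varepsilon}$ on $\{\mathcal E_n\le\varepsilon\}$, and $W\le2e^{KN}$ everywhere. For large $K_1$ it follows that $\|W\|_q\le e^{o(\Lambda)}$. If $\log(1/\varepsilon)=o(\log n)$, then $\varepsilon=e^{-o(\Lambda)}$, and (12) contradicts Lemma 7.

For the system of [14], let
$$\mathcal B=\{\mathcal E_n>\varepsilon\}\cup\{|m_T-n|>\varepsilon n\}.$$
Since $n\varepsilon^2\ge e^{\gamma_2\Lambda}$, Lemma 4 gives $P^Y(\mathcal B)\le2e^{-K_1\Lambda}$ for large $\Lambda$. Outside $\mathcal B$, (2) gives
$$|W-1|\le K(N+1)\varepsilon e^{KN\varepsilon}\le\varepsilon e^{o(\Lambda)}.$$
By Hölder's inequality and the second bound in (11), for large $K_1$,
$$\|(W-1)1_{\mathcal B}\|_q\le Ke^{KN}n^{-1/2}P^Y(\mathcal B)^{1/(2q)}\le\varepsilon.$$
The first bound in (11) now gives $\|U\|_q\le\varepsilon e^{o(\Lambda)}$, which contradicts (12). ■

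**Proof:** (of the lower bound in Theorem 1) Lemmas 6 and 8 give $P(\mathcal E_n>\varepsilon)\ge e^{-K_1\Lambda}P(\mathcal C)$. Take logarithms, divide by $\Lambda\log\Lambda$, pass to the limit, and let $\eta\downarrow0$. ■

**Proof:** (of Theorem 2) Write $\varepsilon=e^y/\sqrt n$. If $\varepsilon>1$, then $P(\mathcal E_n>\varepsilon)=0$. Otherwise $\Lambda\ge2y/\gamma_\infty$, and this is asymptotically an equality for $n=\lceil y^2e^{2y}\rceil$. For fixed $y$ and large $n$, we have $\Lambda=2y/\gamma_2$. Theorem 1 holds along all admissible sequences, so as $y\to\infty$,
$$\sup_nP(\sqrt n\,\mathcal E_n>e^y)=e^{-(4/\gamma_\infty+o(1))y\log y},$$
$$\limsup_{n\to\infty}P(\sqrt n\,\mathcal E_n>e^y)=e^{-(4/\gamma_2+o(1))y\log y}.$$

For $c>0$, the maximum of $qy-cy\log y$ is $ce^{q/c-1}$. The function is at most $-y$ once $y\ge e^{(q+1)/c}$. Thus both this maximum and $\log\int_1^\infty qe^{qy-cy\log y}dy$ equal $e^{(1+o(1))q/c}$ as $q\to\infty$.

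Integrating the tails gives finiteness and the upper bounds. For $\bar C_q$ we use the reverse Fatou lemma, with the first tail estimate as the dominating function. Markov's inequality at the maximizing $y$ gives the lower bounds. ■

**Proof:** (of Theorem 3) Let $\varepsilon\to0$ with $\log(1/\varepsilon)=o(\log n)$. Then $\Lambda\sim(\log n)/\gamma_\infty$. For either kind of system, Lemmas 6 and 8 give
$$\log P(\mathcal E_n>\varepsilon)\ge-(2/\gamma_\infty+o(1))\log n\log\log n.$$
If the inequality in the theorem failed, we could take $\varepsilon_j=1/j$ and choose $n_j\ge e^j$ so as to violate this bound. For the system of [14], the reverse inequality is the upper bound of Theorem 1 with $\varepsilon$ fixed. ■

## 7 A Filter with Unequal Weights

The lower bound rests on the fact that every particle has the same mass after branching. We now keep many light particles in unlikely regions, following [11].

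Let $M=\lceil n^{(1-2\beta)/20}\rceil$, and call the intervals $[j/M,(j+1)/M)$ *cells*. To *resample* a probability measure that charges $C\le n$ cells, draw $\lfloor n/C\rfloor$ independent points from its conditional law on each charged cell. Share the mass of the cell equally among these points.

The filter $\hat\pi^n$ starts by resampling $\phi$ conditioned on $[-M^2,M^2)$. Its particles move and are weighted as in Section 3. It is resampled at every multiple of $M^{-3}$ and immediately after every trade. It never has more than $n$ particles.

### 7.1 Related Proof for Unequal Weights

**Proof:** (of Theorem 4) For large $n$ we have $P(N>M)\le e^{-M}$, so fix a record with $N\le M$. There are at most $KM^3$ resampling times.

Let $\mathcal G$ be the event that $C\le M^4$ at all of them. If no particle is displaced by more than $1/M$ between consecutive resamplings, then all positions at these times lie in $[-KM^2,KM^2]$, and $\mathcal G$ holds. Hence
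$$P^Y(\mathcal G^c)\le KnM^3e^{-M/K}.\tag{13}$$

Define $\hat\rho_t$ from $\hat\pi^n$ as in Section 3, and put $\hat\nu_t=\hat\rho_t\hat\pi^n_t$. Fix $t$ and $|f|\le1$. Let $0=s_0<\dots<s_r\le t$ be the resampling times, and put $s_{r+1}=t$. Let $\mu_j$ be the value of $\hat\nu$ at $s_j$, after weighting and before resampling. Thus $\mu_0$ is the conditioned initial law. Put $\mu_{r+1}=\hat\nu_t$.

Write $h_j=\bar Q_{s_j,t}1$ and $W_j(f)=\langle\mu_j,\bar Q_{s_j,t}f\rangle$. Then $W_j(f)$ is a martingale. By the exponential moment of $\phi$,
$$|W_0(f)-\langle\pi_t,f\rangle|\le2p_*^{-M}\phi(|x|\ge M^2)\le e^{-M}.$$

Couple two copies of the signal through the same Brownian motion. Gronwall's inequality then shows that $\log h_j$ is $KM$-Lipschitz. For $x$ in a cell $I$, it follows that $\mu_j(I)h_j(x)\le KW_j(1)$.

Let $X'$ be the position at $s_{j+1}$ of a particle drawn at $x$ at time $s_j$. Since $s_{j+1}-s_j\le M^{-3}$, we have $\|e^{KM|X'-x|}\|_M\le K$. There is at most one trade in $(s_j,s_{j+1}]$, so
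$$h_j(x)\ge p_*Eh_{j+1}(X')\ge h_{j+1}(x)/K.$$
When $C\le M^4$, the particle starts with mass at most $2M^4\mu_j(I)/n$. Its contribution to $W_{j+1}(f)$ therefore has conditional $L^M$ norm at most $KM^4W_j(1)/n$.

Independent centered variables satisfy $\|\sum_i\zeta_i\|_q^2\le(q-1)\sum_i\|\zeta_i\|_q^2$ for $q\ge2$; see [13]. Stop the martingales at the first resampling with $C>M^4$. The stopped martingales satisfy
$$\|W_{j+1}(f)-W_j(f)\|_M\le KM^5n^{-1/2}\|W_j(1)\|_M.$$
There are at most $KM^3$ steps, and $M^8n^{-1/2}\to0$. Taking $f=1$ first gives $\|W_j(1)\|_M\le K$. Summing the increments for general $f$ then gives
$$\|\langle\hat\nu_t-\pi_t,f\rangle1_{\mathcal G}\|_M\le KM^8n^{-1/2}.$$

After a resampling with $C\le M^4$, all normalized weights are at most $2M^4/n$. By (8) and (9), the same $L^M$ bound holds on $\mathcal G$ for the supremum of $d(\hat\pi^n_t,\pi_t)$ over each interval between resamplings. Markov's inequality and a union bound give
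$$P^Y\Big(\mathcal G,\ \sup_{t\le T}d(\hat\pi^n_t,\pi_t)>n^{-\beta}\Big)\le KM^3\big(KM^8n^{\beta-1/2}\big)^M\le KM^3(K/M^2)^M.$$
Together with (13), this proves the theorem. ■

## 8 Conclusions

Under Assumptions 1–4, and for the distance of Section 3, the mean error bound of [14] for the normalized filter extends to all moments. It does not extend to exponential concentration under $P$. The tail is determined by short bursts of trades, and no unbiased equal-weight system improves the exponent for small fixed errors.

Even $n^A$ particles, for any fixed $A$, would leave the speed at order $\log n\log\log n$. In contrast, $n$ particles with unequal weights achieve a speed that is a power of $n$ when the initial law has an exponential moment.

We have not treated trading intensities that depend on the signal, where branching is also active between trades. We have not determined the exact exponent for each fixed $\varepsilon$, and the power of $n$ in Theorem 4 is not optimized.

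## References

[1] S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso and A. M. Stuart (2017). Importance sampling: intrinsic dimension and computational cost. *Statist. Sci.* **32**, 405–431.

[2] P. Bickel, B. Li and T. Bengtsson (2008). Sharp failure rates for the bootstrap particle filter in high dimensions. arXiv:0805.3287.

[3] D. L. Burkholder (1973). Distribution function inequalities for martingales. *Ann. Probab.* **1**, 19–42.

[4] D. Crisan, J. Gaines and T. Lyons (1998). Convergence of a branching particle method to the solution of the Zakai equation. *SIAM J. Appl. Math.* **58**, 1568–1590.

[5] P. Del Moral (2004). *Feynman–Kac Formulae*. Springer, New York.

[6] P. Del Moral and M. Gerber (2026). A perturbation theory for Feynman–Kac models and their particle interpretations. arXiv:2610.21587.

[7] P. Del Moral and A. Guionnet (1998). Large deviations for interacting particle systems: applications to non-linear filtering. *Stochastic Process. Appl.* **78**, 69–95.

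[8] P. Del Moral and E. Rio (2011). Concentration inequalities for mean field particle models. *Ann. Appl. Probab.* **21**, 1017–1052.

[9] R. Douc, A. Guillin and J. Najim (2005). Moderate deviations for particle filtering. *Ann. Appl. Probab.* **15**, 587–614.

[10] M. Gerber (2025). Safety of particle filters: some results on the time evolution of particle filter estimates. arXiv:2503.21334.

[11] G. A. Huber and S. Kim (1996). Weighted-ensemble Brownian dynamics simulations for protein association reactions. *Biophys. J.* **70**, 97–110.

[12] S. V. Nagaev (1979). Large deviations of sums of independent random variables. *Ann. Probab.* **7**, 745–789.

[13] E. Rio (2009). Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.* **22**, 146–163.

[14] J. Xiong and Y. Zeng (2010). A branching particle approximation to a filtering micromovement model of asset price. Version of May 24, 2010.

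[15] Y. Zeng (2003). A partially observed model for micromovement of asset prices with Bayes estimation via filtering. *Math. Finance* **13**, 411–444.
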